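\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\eps}{\varepsilon}

\title{Instance-Optimal Reinforcement Learning Needs a Model-Sized Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tabular reinforcement learning (RL) with $S$ states, a model-based agent stores a table of size quadratic in $S$, and a model-free agent a table of size linear in $S$.
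Both can reach the minimax regret.
Whether they can also be equally good \emph{on each individual environment} has remained open.
In this paper, we prove that they cannot.
We give an episodic problem with two actions and horizon $O(\log S)$ on which, over $T=\mathrm{poly}(S)$ episodes, an agent with near-minimax guarantees has regret $O(\log T)$, while every model-free agent with worst-case regret at most $T^{3/4}$ has regret $\widetilde\Omega(S^{1/5})$.
More generally, an agent with $m$ bits loses a factor $\widetilde\Omega((S^2/m)^{1/5})$ on some instance, so that instance-optimality requires the memory of a full model, up to logarithms.
On our instances we determine the best regret for every memory budget, again up to logarithms.
It is achieved by \emph{one-step distributional} RL, applied to random value functions in place of the learned one.
\end{abstract}

\section{Introduction}\label{sec:intro}

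A reinforcement learning (RL) agent has to decide what to retain from the transitions it observes.
With $S$ states, $A$ actions and episodes of length $H$, a \emph{model-based} agent estimates the transition probabilities, which takes $S^2AH$ numbers.
A \emph{model-free} agent, such as Q-learning, keeps about $SAH$ numbers.
Since \citet{strehl2006} and \citet{jin2018}, this difference in space has served as the formal definition of the two families.
It raises the question, stated as Question~1 by \citet{zhang2020}, of whether the smaller memory comes at a statistical price.
In the worst case over environments it does not: model-free agents attain the minimax regret up to logarithms \citep{zhang2020,li2021}.
A finer criterion is \emph{instance-optimality}.
It compares an agent, on each environment, with the best agent for that environment among those that remain good on all the others.

\paragraph{Related work.}
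The instance-optimal regret was characterized asymptotically by \citet{graves1997} and \citet{burnetas1997}, and by \citet{tirinzoni2021} for episodic problems.
The algorithms known to attain such bounds estimate the model \citep{ok2018,pesquerel2022,dong2023,boone2025}, as do the non-asymptotic methods of \citet{wagenmaker2023}.
On the model-free side, increasingly sharp gap-dependent bounds are available \citep{yang2021,xu2021,zhang2026}, but they are not instance-optimal.
For best-policy identification, \citet{russo2023} obtain a model-free method by relaxing the instance-specific bound.
Separations between the two families are known with function approximation \citep{sun2019} and for particular algorithms in linear control \citep{tu2019}.
We know of none for regret in a fixed tabular environment.
Bandits even suggest the opposite, since a constant number of words then costs only a logarithmic factor \citep{liau2018}.

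Our starting point is the one-step distributional RL of \citet{achab2023}.
For each state-action pair, their algorithm learns a histogram with $K$ atoms of the reward plus the value of the next state.
As $K$ grows, the size of this representation moves from that of a Q-table to that of a model.
This leads us to ask: ``How many atoms per pair does instance-optimal exploration need, and could another data structure do with less memory?''
We show that nearly $S$ atoms can be needed, and that on our instances no use of the same number of bits does better, up to logarithms.

Two of our tools come from the theory of data streams.
Hashing into buckets to find a heavy item is classical \citep{charikar2002,cormode2005}, and random balanced partitions were used for distribution testing by \citet{acharya2020}.
Our lower bound embeds the \emph{needle problem} \citep{andoni2008,crouch2016}, whose space complexity at constant error was settled by \citet{lovett2023} and \citet{braverman2024}.
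We need a version for very small error probabilities, which we prove by borrowing from \citet{lovett2023} the idea of isolating the needles in random intervals.

\paragraph{Contributions.}
We obtain the following results.
\begin{itemize}
\item We separate model-free from model-based tabular RL. On one instance, their best regrets are $\widetilde\Theta(S^{1/5})$ and $\Theta(\log S)$ respectively, after polynomially many episodes.
\item We show that being instance-optimal up to logarithms requires $\widetilde\Omega(S^2)$ bits when $A=2$ and $H=O(\log S)$. This amount is also sufficient to imitate any agent.
\item We determine the whole memory--regret tradeoff on our instances, with an upper bound based on one-step distributions.
\end{itemize}
Section~\ref{sec:background} sets up the problem and Section~\ref{sec:instances} builds the instances.
The upper bound is in Section~\ref{sec:algo}, and the lower bound and its consequences are in Section~\ref{sec:lower}.
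All proofs are in the appendices.

\paragraph{Notations.}
We write $[N]=\{1,\dots,N\}$, $\delta_y$ for the Dirac measure at $y$, and $U_\Omega$ for the uniform distribution on a finite set $\Omega$.
Logarithms, the Kullback--Leibler divergence $\KL$ and the mutual information $I$ are in base $e$ unless a base is shown.
The number of episodes is $T$, and $L=\log T$.
The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$.

\section{Background on instance-optimal reinforcement learning}\label{sec:background}

This section defines the learning problem, the memory model and the benchmark.

\subsection{Episodic Markov decision process}

We use the standard finite-horizon setting.
A Markov decision process (MDP) has $S$ states, $A$ actions, $H$ stages, known rewards $r_h(x,a)\in[0,1]$ and an unknown kernel $P=(P_h(\cdot|x,a))_{h<H,x,a}$.
Every episode starts in state $0$.
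We call $z=(h,x,a)$ a \emph{pair} at stage $h$, and abbreviate its reward and transition law by $r(z)$ and $P(\cdot|z)$.
Let $V^*_h(x)$ be the optimal expected sum of rewards from stage $h$ onwards.
If $G_t$ is the return of episode $t$, the regret is
\[
\Reg(P)=\E\sum_{t=1}^T\bigl(V_1^*(0)-G_t\bigr).
\]
It is also the expected sum, over the pairs played, of the nonnegative gaps $V_h^*(x)-r(z)-\sum_{x'}P(x'|z)V^*_{h+1}(x')$.

\subsection{Agents with bounded memory}

\begin{definition}[\textsc{$m$-bit agent}]
An $m$-bit agent holds a memory $w\in\{0,1\}^m$, initialized at random.
At stage $h$ and state $x$, it draws its action $a$ from a distribution that depends on $(h,x,w)$.
After seeing the next state $x'$, it draws its new memory from a distribution that depends on $(h,x,a,x',w)$.
These distributions are arbitrary and may depend on $T$ and on the rewards.
The value $m=\infty$ stands for all history-dependent agents.
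\end{definition}

Computation is free in this model.
An episode counter costs $\lceil\log_2T\rceil$ bits, and a constant number of Q-tables with $O(L)$ bits per entry cost $O(SAHL)$ bits.

\begin{definition}[\textsc{Instance-optimal regret}]
An agent is \emph{reliable} if $\Reg(P')\le T^{3/4}$ for every kernel $P'$.
For a kernel $P$, we denote by $\mathcal R_m(P)$ the infimum of $\Reg(P)$ over reliable $m$-bit agents.
\end{definition}

The quantity $\mathcal R_\infty(P)$ is a finite-time form of the usual benchmark.
The agents that compete in $\mathcal R_m(P)$ may be designed with $P$ in mind, whatever the value of $m$.
Thus the ratio $\mathcal R_m(P)/\mathcal R_\infty(P)$ measures the effect of memory alone.
By the classical sufficiency argument, this ratio equals one once the transition counts fit in memory.

\begin{proposition}[\textsc{A model suffices}]\label{prop:counts}
If $m\ge S^2AH\lceil\log_2(T+1)\rceil$, then for every agent there is an $m$-bit agent with the same regret on every kernel.
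In particular, $\mathcal R_m=\mathcal R_\infty$.
\end{proposition}

Reliability by itself needs far less.
Theorem~1 of \citet{jin2018} states that, with probability $1-\delta$, Q-learning with Hoeffding bonuses has regret $O(\sqrt{H^5SAT\log(SAHT/\delta)})$ over $T$ episodes.
We call this algorithm, with $\delta=1/T$, the \emph{fallback}.
It runs on $O(SAHL)$ bits.\footnote{Round each update upwards to a multiple of $T^{-2}$. The stepsizes are at least $1/T$, so this adds at most $1/T$ to the bonus. The bonus then stays between its nominal value and twice that value, which only changes the constant in their bound.}

\subsection{One-step distributions}

\begin{definition}[\textsc{One-step distribution}, after \citealp{achab2023}]
Given a function $V$ on the next states, the one-step distribution of a pair $z$ is
\[
\nu_V^z=\sum_{x'}P(x'|z)\,\delta_{r(z)+V(x')} .
\]
\end{definition}

\citet{achab2023} work with discounted problems and take for $V$ the value function being learned.
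They estimate $\nu_V^z$ on a grid of $K$ atoms, by mixing the current estimate with a projected Dirac mass after each transition.
We use the same update with a frozen function $V$ whose targets fall on the grid, so that no projection is required.

\section{A family of hard instances}\label{sec:instances}

An agent can stop exploring a pair once it knows that its one-step distribution has a small mean for \emph{every} value function that the data still allow.
In the instances below, the one-step distributions under the true $V^*$ are Dirac masses.
However, each of $N$ next states could secretly have a slightly higher value, and each of $N$ earlier states could secretly lead to it a little more often.

\subsection{Formal definitions}

From now on, $N=2^d$ is larger than a universal constant, and
\begin{equation}\label{eq:params}
1\le\rho\le N^{1/5},\qquad T\ge N^{20},\qquad \eps=\frac{\rho^2}{N^2},\qquad \Delta=\frac{\rho^4}{N^2}.
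\end{equation}
The states are $\{0\}\cup[N]$, the actions are $\{0,1\}$, and $H=d+4$.
We name two pairs, $\mathsf{pick}=(1,0,1)$ and $\mathsf{draw}=(d+1,0,1)$.
The other pairs at state $0$ are called \emph{free}.
The nonzero states are called \emph{rows} at stage $d+2$ and \emph{columns} at stage $d+3$.
A \emph{cell} is an element of $[N]^2$, that is, a row together with a column.

\begin{definition}[\textsc{Reference instance}]\label{def:ref}
At stages $h<H$ all rewards equal $1$, except $r(\mathsf{pick})=1-\Delta$ and $r(\mathsf{draw})=1-\eps$.
At stage $H$ the reward is $0$ in state $0$ and $1$ in the other states.
The kernel $P^\circ$ is the following.
\begin{itemize}
\item Free pairs lead to state $0$, $\mathsf{pick}$ leads to state $1$, and $\mathsf{draw}$ leads to a uniform row.
\item At stages $2,\dots,d+1$, action $a$ in state $x\ge1$ leads to state $\min\{2x-1+a,N\}$.
\item Both actions lead from a row to a uniform column, and from a column to state $0$.
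\end{itemize}
\end{definition}

There are three kinds of episodes.
A \emph{safe} episode stays in state $0$.
A \emph{draw} pays $\eps$ and visits a random row.
A \emph{pick} pays the larger fee $\Delta=\rho^2\eps$ and descends a binary tree to a row of the agent's choice.

\begin{definition}[\textsc{Planted instances}]\label{def:planted}
Let $\lambda\in[1,\rho]$, and set
\[
\theta=\lambda\eps,\qquad \bar p=\frac{\theta}{\theta+(1-\theta)/N},\qquad v=\frac{4\Delta}{N\theta}.
\]
For a cell $c=(u,y)$, the kernel $P^c$ differs from $P^\circ$ in three places.
The row reached by $\mathsf{draw}$ has law $(1-\theta)U_{[N]}+\theta\delta_u$.
The column reached from row $u$ has law $(1-\bar p)U_{[N]}+\bar p\,\delta_y$.
Column $y$ leads to state $1$ with probability $v$, and to state $0$ otherwise.
\end{definition}

\subsection{Main properties}

\begin{proposition}[\textsc{Regret identities}]\label{prop:basic}
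\leavevmode
\begin{enumerate}[(i)]
\item Every agent satisfies $\Reg(P^\circ)=\eps\,\E[\#\mathrm{draws}]+\Delta\,\E[\#\mathrm{picks}]$.
\item We have $N\theta/2\le\bar p\le N\theta\le1/2$ and $v\le1/2$. Under $P^c$, the cell visited by a draw has law $(1-\theta)U_{[N]^2}+\theta\delta_c$.
\item Every agent satisfies $\Reg(P^c)\ge\Delta\,\E[\#\mathrm{safe\ episodes}]$.
\end{enumerate}
\end{proposition}

We next describe what an agent should verify before it settles for safe episodes.
A \emph{surprise} is a transition that has probability zero under $P^\circ$.
For an arbitrary kernel $P$, let $q_z$ be the probability of a surprise at the pair $z$.
Let $\bar q$ be the probability of at least one surprise when $\mathsf{draw}$ is played and the rest of the episode uses uniformly random actions.

\begin{proposition}[\textsc{Certificate}]\label{prop:cert}
Let $P$ be any kernel and $p,\eta>0$. Suppose that
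\begin{enumerate}[(a)]
\item $\sum_zq_z\le\eta$, where the sum is over the free pairs;
\item $\sum_zq_z\le\Delta/p$, where the sum is over the pairs at columns;
\item $\bar q\le\eps/4$;
\item $P(y|z)\le p$ for every pair $z$ at a row and every column $y$.
\end{enumerate}
Then $V^*_1(0)\le H-1+\eta$.
\end{proposition}

Conditions (a)--(c) can be checked by counting visits and watching for surprises.
Only (d) is demanding for memory, and one-step distributions can check it.
Let $K\ge2$ divide $N$.
A \emph{probe} is a function $\varphi\colon[N]\to\{1/K,2/K,\dots,1\}$ that takes each value exactly $N/K$ times.
We view it as a fictitious value function on the columns.
Under $P^\circ$, the distribution $\nu^z_\varphi$ is uniform on $K$ atoms for every pair $z$ at a row.

\begin{proposition}[\textsc{Random probes}]\label{prop:probe}
Let $p\ge2/N$, and let $Q$ be a distribution on $[N]$ with $\max_yQ(y)>p$.
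With probability at least $1/4$, a uniformly random probe $\varphi$ satisfies
\[
\max_{k\in[K]}\Bigl|Q\bigl(\varphi=k/K\bigr)-\frac1K\Bigr|>\frac p4 .
\]
\end{proposition}

\section{One-step verification algorithms}\label{sec:algo}

This section turns the certificate into a reliable agent for each memory budget.

\subsection{Verification with random probes}

The agent has a parameter $\lambda\in[1,\rho]$, which is the factor by which it inflates exploration. Set
\begin{equation}\label{eq:algparams}
p=\frac{2\lambda\rho^2}{N},\qquad s=\Bigl\lceil\frac{512\,\lambda NL}{\rho^2}\Bigr\rceil,\qquad J=\lceil4L\rceil,
\end{equation}
and let $K$ be the smallest power of two with $K\ge\max\{2,N/(\lambda^3\rho^2)\}$.
Algorithm~\ref{alg:verify} describes the procedure.

\begin{algorithm}[ht]
\caption{One-step verification}\label{alg:verify}
\begin{algorithmic}[1]
\STATE Sample independent uniform probes $\varphi_1,\dots,\varphi_J$.
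\STATE For each $a\in\{0,1\}$, play $\lceil\sqrt T\rceil$ safe episodes that use action $a$ at all stages except $1$ and $d+1$.
\STATE Play $4Ns$ draws, with uniformly random actions at the row and at the column. At the $i$-th visit ($i\le s$) of a pair $z$ at a row, with next state $y$, update
\[
\widehat\nu^z_j\gets\Bigl(1-\frac1i\Bigr)\widehat\nu^z_j+\frac1i\,\delta_{r(z)+\varphi_j(y)}\qquad\text{for all }j\in[J].
\]
\STATE Check that every pair at a row or a column was visited at least $s$ times.
\STATE Check that each of the $K$ atoms of each $\widehat\nu^z_j$ has mass within $p/8$ of $1/K$.
\STATE Commit: play safe episodes until the end.
\end{algorithmic}
At any time, if a surprise occurs or a check fails, finish the episode and run the fallback from then on.
\end{algorithm}

The number of atoms decreases as $\lambda^{-3}$.
More draws constrain the values of the columns, so that only transition probabilities $\lambda$ times larger need to be detected.
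This accounts for two powers of $\lambda$.
The third comes from the additional samples at each row.

For $\lambda=\rho$, picks become affordable and the rows can be examined one at a time.
The \emph{sequential variant} takes $\lambda=\rho$, omits the probes and their histograms, and replaces line~5 with the following.
For each pair $z$ at a row in turn, it plays $s'=\lceil512L/p\rceil$ picks through $z$, and checks that no column has frequency above $3p/4$.
The same $N$ counters serve for all $z$.

\subsection{Regret analysis}

The tradeoff is described by the function
\[
\Phi(m)=\max\Bigl\{1,\ \min\bigl\{\rho,\ (\eps m)^{-1/3}\bigr\}\Bigr\}.
\]

\begin{theorem}\label{th:upper}
Assume \eqref{eq:params}.
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg:verify} and its sequential variant have regret $O(\sqrt{H^5STL})$ on every kernel. In particular, they are reliable.
\item Algorithm~\ref{alg:verify} uses $O(L^2/(\lambda^3\eps))$ bits and has regret $O(\lambda L)$ on $P^\circ$. The sequential variant uses $O(NL^2)$ bits and has regret $O(\rho L)$ on $P^\circ$.
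\item There is a universal constant $C$ such that, for all $m\ge CNL^2$,
\[
\mathcal R_m(P^\circ)\le C\,\Phi(m/L^2)\,L .
\]
\end{enumerate}
\end{theorem}

The choice $\lambda=1$ gives $\mathcal R_\infty(P^\circ)=O(\log T)$, with no dependence on the number of states.

\section{Memory lower bound}\label{sec:lower}

Our main result matches Theorem~\ref{th:upper} up to logarithms, for all agents.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:params}, and let $m\ge N\log(NL)$. Then
\[
\mathcal R_m(P^\circ)\ge10^{-6}\,\Phi(m\log N)\,L .
\]
The same bound holds for every $m$-bit agent whose regret is at most $T^{3/4}$ on the $N^2$ planted kernels with parameter $\lambda=\Phi(m\log N)$.
\end{theorem}

An agent with fewer than $N\log(NL)$ bits can be padded, so the assumption on $m$ excludes no agent.
Nor does the theorem require $T$ to be polynomial in $N$.
When $\log T$ is a large power of $N$, it shows that the loss affects the coefficient of $\log T$ and is not an additive burn-in cost.

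\begin{corollary}[\textsc{Separation}]\label{cor:sep}
Let $S=N+1$, $A=2$, $H=\log_2N+4$ and $T\ge N^{20}$.
For every $m$ with $N\log(NL)\le m\le N^2/\log N$, there is an MDP of these dimensions whose kernel $P$ satisfies
\[
\mathcal R_\infty(P)=\Theta(\log T)\qquad\text{and}\qquad
\mathcal R_m(P)=\Omega\biggl(\Bigl(\frac{S^2}{m\log S}\Bigr)^{1/5}\log T\biggr).
\]
\end{corollary}

Indeed, $\rho=(N^2/(m\log N))^{1/5}$ lies in $[1,N^{1/5}]$ and gives $\Phi(m\log N)=\rho$.
The lower bound on $\mathcal R_\infty$ follows from Theorem~\ref{th:lower}, Proposition~\ref{prop:counts} and $\Phi\ge1$.

Take for example $T=N^{20}$.
An agent with $S^{2-\alpha}$ bits, where $0<\alpha<1$, loses a factor $\widetilde\Omega(S^{\alpha/5})$ on some instance.
An agent that stays within a polylogarithmic factor of $\mathcal R_\infty$ on all instances needs $\widetilde\Omega(S^2)$ bits, which matches Proposition~\ref{prop:counts}.
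For the memory of a Q-table, the two regrets are exponentially far apart, as shown in Table~\ref{tab:compare}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & Model-free ($\widetilde O(S)$ bits) & Model-based ($\widetilde O(S^2)$ bits)\\
\hline
Worst-case regret & $\widetilde O(\sqrt{ST})$ & $\widetilde O(\sqrt{ST})$\\
\hline
Best regret of a reliable agent on $P^\circ$ & $\widetilde\Theta(S^{1/5})$ & $\Theta(\log S)$\\
\hline
\end{tabular}
\caption{The two families of agents, for $\rho=N^{1/5}$ and $T=N^{20}$.}
\label{tab:compare}
\end{table}

\section{Conclusion}

Model-free and model-based agents are equivalent in the minimax sense, but not instance by instance.
Optimal exploration can require a memory as large as the model, even in a tabular problem with two actions.
On the instances that show this, one-step distributions of random value functions make the best use of a limited memory, up to logarithms.
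The exponent $1/5$ is sharp for our family, and we do not know whether other instances give a larger one.
Our certificate also relies on stage-dependent kernels, which leaves the time-homogeneous case open.

\appendix

\section{Proof of Proposition~\ref{prop:counts}}

Regard the end of an episode as a transition to state $0$.
For a history $\omega$, let $n_\omega(z,x')$ be the number of transitions from $z$ to $x'$.
Under the given agent, $\omega$ has probability
\[
\alpha(\omega)\prod_{z,x'}P(x'|z)^{n_\omega(z,x')},
\]
where $\alpha(\omega)$ is the product of the action probabilities and does not involve $P$.
Hence the conditional law of the history, given the table of counts and the current state, does not depend on $P$.

The new agent stores only this table.
At each step it samples a history from that conditional law, and acts as the given agent would on it.
By induction on time, the table and the current state have the same joint law for the two agents, under every $P$.
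The total reward is a function of the final table, so the regrets are equal. \qed

\section{Proofs of Propositions~\ref{prop:basic}, \ref{prop:cert} and \ref{prop:probe}}

\subsection{Proof of Proposition~\ref{prop:basic}}

(i). Under $P^\circ$, every episode is in state $0$ at stage $H$.
Its return is $H-1$, $H-1-\eps$ or $H-1-\Delta$, according to whether it is safe, a draw or a pick.

(ii). By \eqref{eq:params}, $N\theta=\lambda\rho^2/N\le N^{-2/5}$ and $v=4\rho^2/(\lambda N)\le4N^{-3/5}$.
Both are at most $1/2$.
The denominator of $\bar p$ lies in $[1/N,2/N]$, which gives the bounds on $\bar p$.
This denominator is also the probability that a draw reaches row $u$.
A cell $(u,y')$ therefore has probability $(1-\theta)/N^2$, plus $\theta$ if $y'=y$.
The cells of the other rows have probability $(1-\theta)/N^2$.

(iii). A pick through row $u$ has expected return at least $H-1-\Delta+\bar pv\ge H-1+\Delta$.
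A safe episode has deterministic transitions and return $H-1$, so its gaps add up to $V_1^*(0)-(H-1)\ge\Delta$.
The gaps of the other episodes are nonnegative. \qed

\subsection{Proof of Proposition~\ref{prop:cert}}

Put $e_h(x)=V_h^*(x)-(H-h)$.
Rewards are at most $1$, so $e_h\le1$, and $e_H(0)=0$.
For a pair $z$ at a stage $h<H$, define its \emph{excess} as $r(z)-1+\sum_{x'}P(x'|z)e_{h+1}(x')$.
Then $e_h(x)$ is the larger of the excesses of the two pairs at $(h,x)$.

We first bound the excess of $\mathsf{draw}$.
Only two further actions are chosen before stage $H$.
Hence, under any policy, a surprise occurs from $\mathsf{draw}$ onwards with probability at most $4\bar q$.
Without a surprise, the last reward is $0$.
By (c), the excess of $\mathsf{draw}$ is at most $-\eps+4\bar q\le0$.

Let $\eta_h$ be the sum of $q_z$ over the free pairs at stages $h,\dots,H-1$, so that $\eta_h\le\eta$ by (a).
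If $e_{h+1}(0)\le\eta_{h+1}$, a free pair $z$ at stage $h$ has excess at most $q_z+\eta_{h+1}\le\eta_h$.
By backward induction, $e_h(0)\le\eta_h$ for all $h\ge2$, and the free pair at stage $1$ has excess at most $\eta$.

It remains to treat $\mathsf{pick}$.
For a column $y$, we have $e_{d+3}(y)\le w_y$, where $w_y=\max_aq_{(d+3,y,a)}$.
By (d) and (b), every row $u$ satisfies
\[
e_{d+2}(u)\le\eta+p\sum_{y\in[N]}w_y\le\eta+\Delta .
\]
Thus $e_{d+2}\le\eta+\Delta$ in all states.
Since rewards are at most $1$, the same bound holds for $e_2$.
The excess of $\mathsf{pick}$ is then at most $-\Delta+\eta+\Delta=\eta$, and so $e_1(0)\le\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:probe}}

Fix $y$ with $Q(y)>p$, and $y'$ with $Q(y')\le1/N\le p/2$.
A uniform probe satisfies $\varphi(y)\ne\varphi(y')$ with probability $1-\frac{N/K-1}{N-1}\ge\frac12$.
Exchanging the values at $y$ and $y'$ matches these probes two by two.
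Between two matched probes, the $Q$-mass of the value $\varphi(y)$ changes by $Q(y)-Q(y')>p/2$.
For at least one of the two, this mass is at distance more than $p/4$ from $1/K$. \qed

\section{Proof of Theorem~\ref{th:upper}}

We state two lemmas, deduce the theorem from them, and prove them afterwards.
Both apply to Algorithm~\ref{alg:verify} and to its sequential variant.
Set $\eta=L/\sqrt T$.

\begin{lemma}\label{lem:complete}
Under $P^\circ$, the agent reaches line~6 with probability at least $1-2/T$.
\end{lemma}

\begin{lemma}\label{lem:sound}
If $P$ violates one of the conditions (a)--(d) of Proposition~\ref{prop:cert}, with $p$ as in \eqref{eq:algparams}, then the agent reaches line~6 with probability at most $2/T$.
\end{lemma}

(i). Fix a kernel $P$.
Before line~6, the agent plays at most $2\lceil\sqrt T\rceil+O(N^2L)=O(\sqrt T)$ episodes, and each contributes at most $H$ to the regret.
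If $P$ violates one of (a)--(d), line~6 contributes at most $HT\cdot2/T$, by Lemma~\ref{lem:sound}.
Otherwise, $V_1^*(0)\le H-1+\eta$ by Proposition~\ref{prop:cert}.
Every episode of line~6 has return $H-1$, except possibly one that contains a surprise.
So line~6 contributes at most $\eta T+H$.
The fallback contributes $O(\sqrt{H^5STL})$.

The term $\eta T=L\sqrt T$ can be sharpened as follows.
Let $x=\sum_zq_z$ over the free pairs, and suppose (b)--(d) hold.
Proposition~\ref{prop:cert} gives $V_1^*(0)\le H-1+x$.
Line~2 is completed without a surprise with probability at most $e^{-x\sqrt T}$.
Hence line~6 contributes at most $xTe^{-x\sqrt T}+H\le\sqrt T+H$.
The total regret is $O(\sqrt{H^5STL})$, which is at most $T^{3/4}$ because $T\ge N^{20}$ and $N$ is large.

(ii). Under $P^\circ$, the draws cost $4Ns\eps\le4096\lambda L$.
By Lemma~\ref{lem:complete}, the fallback costs at most $\Delta T\cdot2/T\le2$.
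In the sequential variant, the picks cost in addition $2Ns'\Delta\le1024\rho L$.

Each histogram is stored as $K$ integer counts bounded by $T$.
The histograms and the probes take $O(NJKL)$ bits.
Since $\lambda^3\rho^2\le N$, we have $K\le4N/(\lambda^3\rho^2)$, so this is $O(L^2/(\lambda^3\eps))$.
The other counters and the fallback take $O(NL^2)$ bits, and $N\le1/(\lambda^3\eps)$.
The sequential variant stores only counters and the fallback.

(iii). Let $C_1\ge1$ be a constant for which both memory bounds of (ii) hold, and put $\lambda_0=(C_1L^2/(\eps m))^{1/3}$.
If $\lambda_0\le\rho$, use Algorithm~\ref{alg:verify} with $\lambda=\max\{1,\lambda_0\}$.
Otherwise, use the sequential variant.
In both cases the agent fits in $m$ bits, and its regret is $O(\max\{1,\min\{\rho,\lambda_0\}\}L)=O(\Phi(m/L^2)L)$. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

We may sample in advance, for each pair, an independent list of its successive next states.
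Consider the frequency, among $s$ independent trials, of an event of probability at most $1/K+p/4$.
We have $1/K\le\lambda^2p/2$ and $sp\ge1024\lambda^2L$.
By Bernstein's inequality, the frequency deviates from its mean by at least $p/8$ in a given direction with probability at most
\begin{equation}\label{eq:bernstein}
\exp\Bigl(-\frac{s(p/8)^2}{2(1/K+p/4+p/24)}\Bigr)\le\exp\Bigl(-\frac{sp}{128\lambda^2}\Bigr)\le T^{-8}.
\end{equation}

Under $P^\circ$ there is no surprise.
The number of visits to each of the $4N$ pairs in line~4 is binomial with mean $2s$.
So line~4 fails with probability at most $4Ne^{-s/4}\le1/T$.
By \eqref{eq:bernstein}, line~5 fails with probability at most $4NJK\,T^{-8}\le1/T$.

In the sequential variant, each column has probability $1/N\le p/2$.
By Chernoff's bound, the modified line~5 fails with probability at most $2N^2e^{-s'p/24}\le1/T$. \qed

\subsection{Proof of Lemma~\ref{lem:sound}}

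To reach line~6, the agent must see no surprise in $\lceil\sqrt T\rceil$ visits to each free pair, in $s$ visits to each pair at a column, and in $4Ns$ draws.
If (a), (b) or (c) is violated, this has probability at most
\[
e^{-\eta\sqrt T},\qquad e^{-s\Delta/p}\qquad\text{or}\qquad e^{-Ns\eps},
\]
respectively.
Each is at most $1/T$, since $\eta\sqrt T=L$, $s\Delta/p\ge256L$ and $Ns\eps\ge512L$.

Suppose now that (d) is violated at a pair $z$.
Let $Q$ be $P(\cdot|z)$ conditioned on $[N]$, so that $\max_yQ(y)>p$.
By Proposition~\ref{prop:probe}, except with probability $(3/4)^J\le1/T$, some probe has a value whose $Q$-mass is at distance more than $p/4$ from $1/K$.
Condition on the probes, and fix one such value.
To reach line~6, the first $s$ next states of $z$ must lie in $[N]$.
Given this event, they are independent with law $Q$.
Moreover, the frequency of the fixed value must be within $p/8$ of $1/K$.
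Binomial tails are monotone in the success probability, so we may bound the relevant tail at the mass $1/K+p/4$ or $1/K-p/4$.
By \eqref{eq:bernstein}, it is at most $T^{-8}$.

In the sequential variant, a column of probability more than $p$ has frequency at most $3p/4$ with probability at most $e^{-s'p/32}\le1/T$. \qed

\section{Proof of Theorem~\ref{th:lower}}

The proof rests on the following form of the needle bound, which we prove at the end.

\begin{lemma}\label{lem:needle}
Let $\Omega$ be a finite set, $n$ a power of two, and $\theta\in[1/n,1/2]$.
Let $W_0,\dots,W_n$ take values in a set of cardinality at most $e^B$.
Suppose that $W_0$ has a fixed law, and that $W_i$ is drawn from a fixed kernel given $(W_{i-1},Y_i)$, where $Y_1,\dots,Y_n\in\Omega$ are i.i.d.\ and independent of $W_0$.
Denote the law of $W_n$ by $\mu$ when $Y_i\sim U_\Omega$, and by $\mu_c$ when $Y_i\sim(1-\theta)U_\Omega+\theta\delta_c$. Then
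\[
\frac1{|\Omega|}\sum_{c\in\Omega}\KL(\mu\|\mu_c)\le\min\Bigl\{2n\theta,\ Bn\theta^2\bigl(6+4\log_2(1/\theta)\bigr)\Bigr\}.
\]
\end{lemma}

Let $\lambda=\Phi(m\log N)$.
Then $\lambda\in[1,\rho]$, and
\begin{equation}\label{eq:dichotomy}
\lambda=1\qquad\text{or}\qquad\lambda^3\eps\,m\log N\le1 .
\end{equation}
Take $\theta,\bar p,v$ from Definition~\ref{def:planted}.
Consider an $m$-bit agent with $\Reg(P^\circ)<10^{-6}\lambda L$.
We will find a cell $c$ such that $\Reg(P^c)>T^{3/4}$.

\paragraph{Step 1: a stopped experiment.}
Let $n$ be the power of two with
\[
10^{-5}\lambda L/\eps\le n<2\cdot10^{-5}\lambda L/\eps,
\]
and let $\tau=\lfloor T/n\rfloor$.
For $N$ large, we have $n\theta\ge1$ and $n\le N^2L\le T$.
Run the agent until it has played either $\tau$ consecutive safe episodes or $n$ episodes that are not safe.
This takes at most $n\tau\le T$ episodes.
For a cell $c=(u,y)$, define in this experiment
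\[
D_c=\bar p\cdot\#\{\text{picks through row }u\}+v\cdot\#\{\text{visits to column }y\}.
\]
Let $E_c$ be the event that the experiment ends with $\tau$ consecutive safe episodes and that $D_c\le L/100$.

Write $\Prob^\circ$ and $\Prob^c$ for the laws of the experiment under $P^\circ$ and $P^c$.
By Proposition~\ref{prop:basic}-(i) and $\Delta\ge\eps$, under $\Prob^\circ$ the expected number of episodes that are not safe is at most $10^{-6}\lambda L/\eps\le n/10$.
The expected number of picks is at most $10^{-6}\lambda L/\Delta$.
Since $\bar p/N\le\lambda\eps$ and $v/N=4\eps/\lambda$,
\[
\frac1{N^2}\sum_c\E^\circ[D_c]\le10^{-6}\Bigl(\frac{\lambda^2}{\rho^2}+4\Bigr)L\le5\cdot10^{-6}L .
\]
By Markov's inequality, the average of $1-\Prob^\circ(E_c)$ over the cells is at most $1/10+5\cdot10^{-4}<1/4$.
Therefore, more than half of the cells satisfy
\begin{equation}\label{eq:likely}
\Prob^\circ(E_c)\ge1/2 .
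\end{equation}

\paragraph{Step 2: planting the needle in the draws.}
Let $\widetilde\Prob^c$ be the law of the experiment in which the draws visit i.i.d.\ cells $Y_1,Y_2,\dots$ with law $(1-\theta)U_{[N]^2}+\theta\delta_c$, while all other transitions follow $P^\circ$.
This auxiliary environment need not be an MDP.
With uniform $Y_i$, the same description gives $\Prob^\circ$.

A \emph{record} consists of the agent's memory, the number of episodes so far that were not safe, the number of picks through each row, the number of visits to each column, and a flag that indicates whether the experiment has ended.
Let $W_0$ be the initial record.
Let $W_i$ be the record at the end of the $i$-th draw, or at the end of the experiment if that comes first.
Just after a draw, the current run of safe episodes has length zero.
Hence $W_i$ is generated from $(W_{i-1},Y_i)$ by a kernel that is the same under $\Prob^\circ$ and all the $\widetilde\Prob^c$.
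Moreover, $W_n$ is the final record, and it determines every event $E_c$.

There are at most $2^{m+1}(n+1)^{2N+1}\le e^{6m}$ records, because $m\ge N\log(NL)$.
We apply Lemma~\ref{lem:needle} with $\Omega=[N]^2$ and $B=6m$.
Since $\theta\ge N^{-2}$, we have $6+4\log_2(1/\theta)\le20\log N$.
Using $\theta=\lambda\eps$ and \eqref{eq:dichotomy},
\[
\frac1{N^2}\sum_c\KL(\mu\|\mu_c)\le10^{-5}L\cdot\min\bigl\{4\lambda^2,\ 240\,\lambda^3\eps\,m\log N\bigr\}\le\frac L{200}.
\]
So at least half of the cells satisfy $\KL(\mu\|\mu_c)\le L/100$.
Fix one of them that also satisfies \eqref{eq:likely}.
By data processing,
\[
\KL(\mu\|\mu_c)\ge\Prob^\circ(E_c)\log\frac1{\widetilde\Prob^c(E_c)}-\log2,
\]
and therefore $\widetilde\Prob^c(E_c)\ge\frac14T^{-1/50}$.

\paragraph{Step 3: passing to the planted MDP.}
Consider a trajectory of the experiment that has positive probability under $\widetilde\Prob^c$.
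By Proposition~\ref{prop:basic}-(ii), the cells of its draws have the same probabilities under $\Prob^c$.
Replacing $\widetilde\Prob^c$ by $\Prob^c$ multiplies its probability by at least $1-\bar p$ for each pick through row $u$, and by $1-v$ for each visit to column $y$.
No other factor changes.
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the total factor is at least $e^{-2D_c}$.
Summing over the trajectories in $E_c$ gives
\[
\Prob^c(E_c)\ge T^{-1/50}\,\widetilde\Prob^c(E_c)\ge\tfrac14T^{-1/25}.
\]
On $E_c$, at least $\tau\ge T/(2N^2L)$ of the first $T$ episodes are safe.
By Proposition~\ref{prop:basic}-(iii), $\Delta\ge N^{-2}$ and $N^4\le T^{1/5}$,
\[
\Reg(P^c)\ge\frac{T^{24/25}}{8N^4L}\ge\frac{T^{0.76}}{8\log T}>T^{3/4}
\]
for $N$ large. This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:needle}}

We begin with an elementary inequality. For distributions $\kappa,\kappa'$ on a finite set,
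\begin{equation}\label{eq:reverse}
\KL\Bigl(\kappa\,\Big\|\,\frac{\kappa+\kappa'}2\Bigr)\le\min\bigl\{\log2,\ \KL(\kappa'\|\kappa)\bigr\}.
\end{equation}
The first bound is immediate.
For the second, we may assume that $\kappa'$ has a density $f$ with respect to $\kappa$.
The function $g(t)=t\log t+\log\frac{1+t}2$ is convex on $[0,\infty)$, since $g''(t)=1/t-1/(1+t)^2>0$.
By Jensen's inequality, $\E_\kappa[g(f)]\ge g(1)=0$, which is the claim.

\paragraph{Isolating the needles.}
The sequence with law $(1-\theta)U_\Omega+\theta\delta_c$ can be generated as follows.
Start from i.i.d.\ uniform entries.
Mark each index of $[n]$ independently with probability $2\theta$.
Then overwrite each marked entry by $c$, independently with probability $1/2$.

The maximal dyadic intervals that contain at most one mark form a partition of $[n]$.
Call a member of this partition \emph{occupied} if it contains a mark.
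Let $\mathcal I$ denote the partition together with the list of its occupied members.
Moving a mark within its interval changes neither $\mathcal I$ nor the probability of the set of marks.
Hence, given $\mathcal I$, the marks are independent and uniform in the occupied intervals.
The law of $\mathcal I$ does not depend on $c$.

\paragraph{One interval.}
Fix an interval of length $\ell$, and the value $w$ of the chain just before it.
Let $W$ be the value of the chain at the end of the interval.
Denote its law by $\kappa$ when the entries are uniform, and by $\kappa_c$ when in addition one uniformly chosen entry is overwritten by $c$.
Given $\mathcal I$, the transition across the interval in the planted sequence is $(\kappa+\kappa_c)/2$ if the interval is occupied, and $\kappa$ otherwise.

Let the entries be uniform, and let $\iota$ be an independent uniform index in the interval.
Then $Y_\iota$ is uniform and independent of $\iota$, and $\kappa_c$ is the conditional law of $W$ given $Y_\iota=c$.
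Consequently,
\[
\frac1{|\Omega|}\sum_c\KL(\kappa_c\|\kappa)=I(W;Y_\iota)\le I(W;Y_\iota\,|\,\iota)=\frac1\ell\sum_iI(W;Y_i)\le\frac B\ell ,
\]
where $i$ ranges over the interval.
The last step holds because the $Y_i$ are independent, so that $\sum_iI(W;Y_i)$ is at most the entropy of $W$.
By \eqref{eq:reverse}, for every $w$,
\begin{equation}\label{eq:oneinterval}
\frac1{|\Omega|}\sum_c\KL\Bigl(\kappa\,\Big\|\,\frac{\kappa+\kappa_c}2\Bigr)\le\min\Bigl\{1,\frac B\ell\Bigr\}.
\end{equation}

\paragraph{Summing over the intervals.}
Let $\mu_{c,\mathcal I}$ be the conditional law of $W_n$ given $\mathcal I$ in the planted sequence.
By convexity, $\KL(\mu\|\mu_c)\le\E[\KL(\mu\|\mu_{c,\mathcal I})]$.
For fixed $\mathcal I$, apply data processing and the chain rule to the values of the chain at the endpoints of the intervals.
In the chain rule, the starting values $w$ follow the law of the uniform sequence, which does not depend on $c$.
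We can thus average over $c$ and use \eqref{eq:oneinterval}:
\begin{equation}\label{eq:sum}
\frac1{|\Omega|}\sum_c\KL(\mu\|\mu_c)\le\E\sum_{\Gamma\text{ occupied}}\min\Bigl\{1,\frac B{|\Gamma|}\Bigr\}.
\end{equation}
The expected number of occupied intervals is $2n\theta$, which gives the first bound of the lemma.

For the second bound, we estimate $\E\sum_\Gamma1/|\Gamma|$.
The occupied intervals of length at least $1/\theta$ contribute at most $2n\theta^2$.
An occupied interval of length $\ell<1/\theta\le n$ contains a mark, and by maximality so does its dyadic sibling.
For a given dyadic interval, this has probability at most $(2\theta\ell)^2$.
There are $n/\ell$ dyadic intervals of length $\ell$, so they contribute at most
\[
\frac n\ell\cdot(2\theta\ell)^2\cdot\frac1\ell=4n\theta^2 .
\]
At most $1+\log_2(1/\theta)$ dyadic lengths are smaller than $1/\theta$.
Hence $\E\sum_\Gamma1/|\Gamma|\le n\theta^2(6+4\log_2(1/\theta))$, and \eqref{eq:sum} completes the proof. \qed

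\end{document}
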